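# Variance Reduced Score Blending via Clean-State Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing blends of Tweedie's identity and the Target Score Identity choose their weight, or *gate*, from the diffusion time and the noisy state. We ask what happens if the gate looks at the clean sample instead. A divergence term keeps the blend unbiased, and the optimal gate is the Jacobian of a Langevin resolvent. For log-concave targets in dimension $d$ we prove that:

(i) this gate has strictly smaller variance than every scalar or matrix gate of the noisy state, at every time, unless the target is Gaussian;

(ii) its variance never exceeds the mean square of the score being estimated;

(iii) its variance integrated over all times is $O(d)$, whatever the conditioning of the target;

(iv) no gate of the noisy state has such a bound. Over isotropic targets with Fisher information at most $Kd$, the best scalar gate of the noisy state has worst-case integrated variance $\frac d2\log\big(d^2\log(1+K/d^2)\big)+O(d)$, and matrix gates also grow like $\frac d2\log\log K$.

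## 1. Introduction

| Symbol | Meaning |
|---|---|
| $X\sim p_0=e^{-U}$ | clean state in $\mathbb R^d$, with covariance $\Sigma$ |
| $s_0=-\nabla U,\ H=\nabla^2U$ | clean score and Hessian of the potential |
| $Y=X+\sigma Z,\ \gamma=\sigma^{-2}$ | rescaled noisy state and noise precision |
| $s(y)$ | score of the law of $Y$ |
| $a=s_0(X),\ b=\gamma(X-Y)$ | target score signal and Tweedie signal |
| $\kappa=\mathbb E\lVert s_0(X)\rVert^2/d$ | Fisher information per coordinate |
| $h(X),\ \mathsf N=e^{2h(X)/d}/(2\pi e)$ | entropy and entropy power |
| $R,\ \mathcal V$ | variance at one time, and its integral over time |

A diffusion sampler needs the score of a noised target. When the clean score is available, there are two unbiased signals for it. The Tweedie signal is poor at small times, and the signal from the Target Score Identity (TSI) [3] is poor at large times. Duston and Bui-Thanh [1] blend them with a weight $\lambda(y,t)$, and dependence on the noisy state $y$ is what separates their rule from the time-dependent rule of [4]. Their sequel [2] finds the optimal matrix weight $G(y,t)$.

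Each signal, however, involves two states: the noisy query and the clean sample. *Which state should the gate look at?*

Consider a flat target with steep walls. The TSI signal is huge on the few clean samples that lie in a wall, and harmless on the others. A gate of the noisy state treats all samples at a query alike, so it must abandon TSI whenever the posterior might reach a wall. A gate of the clean state can suppress only the offending samples. We show that the second choice is the better one for every log-concave target. The contributions are as follows.

- First, in Section 3.4.2, we show that averaging a noisy-state gate over the forward noise lowers the variance, even after the divergence correction is included. This applies to the optimal matrix gate of [2].
- Second, in Section 3.4.3, we bound the variance of the optimal clean-state gate using only a *lower* bound on the Hessian. For log-concave targets the integrated variance is at most $Cd$.
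- Third, in Section 4.1, we determine what dependence on the noisy state can achieve. In the worst case it reduces $\log\kappa$ to $\log\log\kappa$, and no further.
- Finally, in Section 4.2, we give consequences for Bayesian Cramér–Rao bounds and Stam's inequality.

## 2. Relation to Prior Work

Convex combinations of the two identities appear in [3]. The optimal time-dependent gates are derived in [4] (scalar) and [5] (matrix), and the optimal noisy-state gates in [1] (scalar) and [2] (matrix). These works find the best gate within a class. Our concern is how much variance the best gate leaves, and whether another class leaves less.

The divergence correction we use is a Stein control variate [6, 7]. Such control variates can be learned as functions of both the parameter and the observation [8]. With that much freedom the variance can in principle be made zero, but this means solving, for each $y$, an equation that involves the unknown posterior mean. A clean-state gate is a single object shared by all queries at a given time.

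Each gate class corresponds to a Bayesian Cramér–Rao bound. Constant gates give the van Trees bound, and noisy-state gates give the posterior-information bound of Bacharach et al. [9]. Clean-state gates give the weighted bounds of Bobrovsky, Mayer-Wolf and Zakai [10] and Gill and Levit [11]; see also [13]. Tsang [12] characterized the optimal weight by a field equation, and the minimization in Proposition 3.3 is his theorem for the Gaussian channel, solved by a resolvent. Aras et al. [14] give different bounds for log-concave priors that avoid the prior Fisher information. The route from van Trees to Stam's inequality is classical; see [15].

Two of our tools come from high-dimensional convexity, where they are used, for example, by Klartag and Lehec [18]. They are the Poincaré inequality for the posterior and the spectral measure of linear functions. The results that are, to our knowledge, new are Theorems 3.4, 3.5 and 4.1.

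## 3. Theory: From Noisy-State to Clean-State Gates

### 3.1. The Ornstein–Uhlenbeck Process and the Variance Criterion

We assume that $p_0$ has a finite second moment and that $\nabla U$ is Lipschitz. The Lipschitz constant enters no bound. The letters $C,c$, and the constants in $O(\cdot)$, are universal.

The Ornstein–Uhlenbeck state is $X_t=e^{-t}X+\sqrt{1-e^{-2t}}\,Z$, with $Z\sim\mathcal N(0,I)$ independent of $X$. We work with $Y=e^tX_t=X+\sigma Z$, where $\sigma^2=e^{2t}-1=1/\gamma$.

A *signal* is a square-integrable vector $z(X,Y)$ with $\mathbb E[z\mid Y]=s(Y)$. Then $e^tz$ is conditionally unbiased for the score of $X_t$. Tweedie's identity and the TSI say that $b=-\sqrt\gamma Z$ and $a$ are signals. For a unit vector $\theta$, set

$$
S_\theta=\mathbb E(\theta\cdot s(Y))^2,\qquad R_\theta(z)=\mathbb E\operatorname{Var}(\theta\cdot z\mid Y)=\mathbb E(\theta\cdot z)^2-S_\theta .
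$$

Write $\mathrm{mmse}_\theta=\mathbb E\operatorname{Var}(\theta\cdot X\mid Y)$. Taking $z=b$ gives

$$
R_\theta(b)=\gamma^2\,\mathrm{mmse}_\theta=\gamma-S_\theta. \tag{3.1}
$$

Dropping the subscript $\theta$ means summing over an orthonormal basis. If $R_\bullet(\gamma)$ is the least value of $R(z)$ in a class of signals, the *integrated variance* of that class is

$$
\mathcal V_\bullet=\int_0^\infty e^{2t}R_\bullet\,dt=\frac12\int_0^\infty \frac{R_\bullet(\gamma)}{\gamma^2}\,d\gamma .
$$

This is the minimum of the Critic–Gate loss of [1, Appendix D], with Lebesgue measure on time. Averaging $n$ independent posterior draws gives time-integrated squared score error $\mathcal V_\bullet/n$, which is the type of error that enters sampling guarantees [23].

### 3.2. Gates of the Time and the Noisy State

A noisy-state gate produces the signal

$$
z=b+G(Y)(a-b), \tag{3.2}
$$

where dependence on time is implicit. We label three nested classes:

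- **time**: $G$ is a constant multiple of $I$, as in [4];
- **sc**: $G=(1-\lambda(y))I$, as in [1];
- **mat**: $G(y)$ is any matrix, as in [2].

The next proposition collects known facts in the form we need.

**Proposition 3.1 (Optimal noisy-state gates).** *Let $M(y)=\mathbb E[H(X)\mid Y=y]$ and $\mu=\operatorname{tr}M/d$. The optimal gates in the three classes are $\frac{\gamma}{\gamma+\kappa}I$, $\frac{\gamma}{\gamma+\mu}I$ and $\gamma(\gamma I+M)^{-1}$. Their variances are*

$$
\frac{R_{\rm time}}{\gamma^2}=\mathrm{mmse}-\frac{d}{\gamma+\kappa},\quad
\frac{R_{\rm sc}}{\gamma^2}=\mathrm{mmse}-\mathbb E\frac{d}{\gamma+\mu},\quad
\frac{R_{\rm mat}}{\gamma^2}=\mathrm{mmse}-\mathbb E\operatorname{tr}(\gamma I+M)^{-1}.
$$

*Moreover, $\mathcal V_{\rm time}=\frac d2\log(\mathsf N\kappa)$.*

*Proof.* See Appendix A.1. ∎

So the best time-dependent blend leaves exactly the deficit in Stam's inequality $\mathsf N\kappa\ge1$.

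### 3.3. The Clean-State Gate Identity

Let $\mathbb H^1$ be the space of $f\in L^2(p_0)$ with $\nabla f\in L^2(p_0)$. Call a vector field $v\in L^2(p_0)$ *admissible* if there is a function $\mathcal Dv\in L^2(p_0)$ such that

$$
\mathbb E[f\,\mathcal Dv]=-\mathbb E[\nabla f\cdot v]\qquad\text{for all }f\in\mathbb H^1. \tag{3.3}
$$

Bounded Lipschitz fields are admissible, with $\mathcal Dv=\operatorname{div}v+s_0\cdot v$.

A *clean-state gate* is a matrix field $G(x)$ with admissible rows. We label this class **cl**, let $\mathcal D$ act row by row, and define

$$
z_G=(I-G(X))\,b+\mathcal DG(X). \tag{3.4}
$$

For smooth $G$ this equals $b+G(X)(a-b)+\operatorname{div}G(X)$, which is the usual blend plus a divergence.

**Lemma 3.2 (Clean-state gate identity).** *For every clean-state gate and every $y$, $\mathbb E[z_G\mid Y=y]=s(y)$. With $v=G^\top\theta$,*

$$
\mathbb E(\theta\cdot z_G)^2=\gamma\,\mathbb E\|\theta-v\|^2+\mathbb E(\mathcal Dv)^2. \tag{3.5}
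$$

*Proof.* Apply (3.3) to $f(x)=e^{-\gamma\|x-y\|^2/2}$ and divide by $\mathbb Ef$. This gives $\mathbb E[\mathcal Dv\mid Y=y]=\mathbb E[v\cdot b\mid Y=y]$, so $z_G$ and $b$ have the same conditional mean. Formula (3.5) holds because $b\sim\mathcal N(0,\gamma I)$ is independent of $X$. ∎

### 3.4. Optimal Blending with Clean-State Gates

#### 3.4.1. The resolvent gate

Let $L=-\mathcal D\nabla=-\Delta+\nabla U\cdot\nabla$ be the nonnegative self-adjoint Langevin operator on $L^2(p_0)$. Define, coordinatewise,

$$
\psi=\gamma(\gamma+L)^{-1}\mathrm{id}.
$$

Thus $\psi(x)$ is the mean position of the target's Langevin diffusion, started at $x$ and stopped at an independent exponential time of mean $\sigma^2$.

Let $\nu_\theta$ be the spectral measure of $\ell_\theta(x)=\theta\cdot x$ for $L$, and put $\rho_\theta(d\xi)=\xi\,\nu_\theta(d\xi)$. This measure has mass $\mathbb E\|\nabla\ell_\theta\|^2=1$ and mean $\mathbb E(\theta\cdot s_0)^2$. Its average $\rho$ over an orthonormal basis therefore has arithmetic mean $\kappa$. We denote the geometric mean by

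$$
\kappa_{\rm geo}=\exp\int\log\xi\;\rho(d\xi).
$$

**Proposition 3.3 (Optimal clean-state gate; cf. [12]).** *The Jacobian $G_*=\nabla\psi$ minimizes $R_\theta(z_G)$ for all $\theta$ at once. Its signal is*

$$
\boxed{\,z_*=\gamma\big[\psi(X)+\nabla\psi(X)(Y-X)-Y\big],}
$$

*and*

$$
\frac{R_\theta(z_*)}{\gamma^2}=\mathrm{mmse}_\theta-\int\frac{\rho_\theta(d\xi)}{\gamma+\xi},\qquad 
\mathcal V_{\rm cl}=\frac d2\log(\mathsf N\kappa_{\rm geo}). \tag{3.6}
$$

*Proof.* See Appendix A.2. ∎

The optimal signal is Tweedie's, with the clean sample replaced by the linear extrapolation of $\psi$ from $X$ to $Y$. In the integrated variance, a geometric mean replaces the arithmetic mean of Proposition 3.1.

#### 3.4.2. Averaging a gate lowers its variance

The classes **mat** and **cl** are not nested. The signal (3.4) is also not a conditional expectation of (3.2), so the Rao–Blackwell theorem does not compare them. Under log-concavity a comparison holds nonetheless.

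**Theorem 3.4 (Clean-state gates dominate).** *Let $p_0$ be log-concave and let $G(y)$ be a bounded measurable gate, with signal $z$ given by (3.2). Define $\bar G(x)=\mathbb E\,G(x+\sigma Z)$. Then*

$$
R_\theta(z_{\bar G})\le R_\theta(z)\qquad\text{for every }\theta,
$$

*and the inequality is strict unless $G^\top\theta$ is a.e. constant. If $p_0$ is not Gaussian, then $R_{\rm cl}(\gamma)<R_{\rm mat}(\gamma)$ for every $\gamma>0$.*

*Proof.* Put $g=G^\top\theta$ and $v=\bar G^\top\theta$, so that $v(X)=\mathbb E[g(Y)\mid X]$. The field $v$ is smooth, and it and its derivatives are bounded. Hence $\mathcal Dv\in\mathbb H^1$, with $\partial_j\mathcal Dv=\mathcal D\partial_jv-(Hv)_j$. Two applications of (3.3) give the Bochner identity

$$
\mathbb E(\mathcal Dv)^2=\mathbb E[v^\top Hv]+\sum_{j,k}\mathbb E[\partial_kv_j\,\partial_jv_k].
$$

The last sum is at most $\mathbb E\|\nabla v\|_F^2$. So (3.5) yields

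$$
\mathbb E(\theta\cdot z_{\bar G})^2\le\gamma-2\gamma\,\mathbb E[\theta\cdot v]+\mathbb E[v^\top(\gamma I+H)v]+\mathbb E\|\nabla v\|_F^2 .
$$

For the original gate, the moment identities (A.1) give

$$
\mathbb E(\theta\cdot z)^2=\gamma-2\gamma\,\mathbb E[\theta\cdot g(Y)]+\mathbb E[g(Y)^\top(\gamma I+H(X))\,g(Y)] .
$$

Let $\eta=g(Y)-v(X)$, so that $\mathbb E[\eta\mid X]=0$. Subtracting the two displays,

$$
R_\theta(z)-R_\theta(z_{\bar G})\ge\mathbb E[\eta^\top H\eta]+\big(\gamma\,\mathbb E\|\eta\|^2-\mathbb E\|\nabla v\|_F^2\big).
$$

The first term is nonnegative because $H\succeq0$. Since $\partial_jv(X)=\sqrt\gamma\,\mathbb E[\eta Z_j\mid X]$, the second is nonnegative by Bessel's inequality. It vanishes only if $g$ is a.e. affine, and a bounded affine map is constant.

Now take $G=\gamma(\gamma I+M)^{-1}$, which is bounded because $M\succeq0$. If $G$ is a.e. constant, then $M$ is a constant $M_0$, and the Gaussian convolution of $(H-M_0)p_0$ vanishes. Taking Fourier transforms gives $H=M_0$ a.e., so $p_0$ is Gaussian. ∎

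#### 3.4.3. The variance is bounded by the score

Let $D=\frac12\log\det(2\pi e\Sigma)-h(X)$. This is the relative entropy of $p_0$ with respect to the Gaussian with the same mean and covariance.

**Theorem 3.5 (No dependence on conditioning).** *Suppose $H\succeq-\alpha I$ a.e., with $\alpha\ge0$. Then for every time and every unit vector $\theta$,*

$$
R_\theta(z_*)\le S_\theta+\alpha. \tag{3.7}
$$

*Moreover,*

$$
\mathcal V_{\rm cl}\le d\log2+D+\tfrac12\log\det(I+\alpha\Sigma). \tag{3.8}
$$

*In particular, every log-concave target satisfies $R_\theta(z_*)\le S_\theta$ and $\mathcal V_{\rm cl}\le Cd$.*

*Proof.* Write $\Phi=\mathbb E(\theta\cdot z_*)^2$, $\ell=\ell_\theta$ and $S=S_\theta$. Then (3.7) is the claim $\Phi\le2S+\alpha$. Comparison with $G=0$ gives $\Phi\le\gamma$, so we may assume $\gamma>\alpha$. By (A.3), the function $f=\gamma(\ell-\theta\cdot\psi)\in\mathbb H^1$ satisfies

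$$
\Phi=\mathbb Ef^2+\gamma^{-1}\mathbb E\|\nabla f\|^2=\mathbb E[\nabla f\cdot\nabla\ell]. \tag{3.9}
$$

The Brascamp–Lieb inequality [17] implies that a $\beta$-strongly log-concave law satisfies $\operatorname{Var}\varphi\le\beta^{-1}\mathbb E\|\nabla\varphi\|^2$. Every posterior is $(\gamma-\alpha)$-strongly log-concave. Therefore the bilinear form

$$
B(\varphi,\chi)=\mathbb E[\nabla\varphi\cdot\nabla\chi]-(\gamma-\alpha)\,\mathbb E\operatorname{Cov}(\varphi(X),\chi(X)\mid Y)
$$

is positive semidefinite on $\mathbb H^1$. We have $B(f,f)\le\mathbb E\|\nabla f\|^2$, and by (3.1),

$$
B(\ell,\ell)=1-\Big(1-\frac\alpha\gamma\Big)\Big(1-\frac S\gamma\Big)\le\frac{S+\alpha}{\gamma}.
$$

Because $b$ is centered and independent of $X$,

$$
\gamma\,\mathbb E\operatorname{Cov}(f,\ell\mid Y)=\mathbb E\operatorname{Cov}(f,\theta\cdot b\mid Y)=-\mathbb E[f(X)\,\theta\cdot s(Y)]\le\sqrt{S\,\mathbb Ef^2}.
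$$

Now use (3.9) and the Cauchy–Schwarz inequality, first for $B$ and then in $\mathbb R^2$:

$$
\begin{aligned}
\Phi&=B(f,\ell)+(\gamma-\alpha)\,\mathbb E\operatorname{Cov}(f,\ell\mid Y)\\
&\le\sqrt{(S+\alpha)\,\gamma^{-1}\mathbb E\|\nabla f\|^2}+\sqrt{S\,\mathbb Ef^2}\;\le\;\sqrt{(2S+\alpha)\,\Phi}.
\end{aligned}
$$

This proves (3.7). Appendix B.1 integrates it to obtain (3.8).

The final claim uses the slicing theorem of Klartag and Lehec [19]. In its equivalent entropic form [20], it states that $D\le Cd$ for every log-concave density on $\mathbb R^d$. ∎

**Remark 3.6 (Hard walls).** Lemma 3.2, Proposition 3.3 and Theorem 3.5 (with $\alpha=0$) hold for every log-concave density, with the same proofs. One takes $\mathbb H^1$ on the interior of the support and keeps (3.3) as the definition of $\mathcal D$, so that $L$ has Neumann boundary conditions. For the uniform law on $[-1,1]^d$ the TSI itself fails, but the optimal gate is diagonal and explicit:

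$$
(G_*)_{ii}=1-\frac{\cosh(\sqrt\gamma\,x_i)}{\cosh\sqrt\gamma},\qquad \mathbb E\|z_*\|^2=d\sqrt\gamma\tanh\sqrt\gamma .
$$

Tweedie's signal has second moment $d\gamma$.

## 4. Results

We now compare the four classes in the worst case. All comparisons are analytic.

### 4.1. Characterizing the Advantage of Each Gate Class

For $K\ge1$, let $\mathcal P(d,K)$ consist of the log-concave targets of Section 3.1 that are isotropic (mean zero and $\Sigma=I$) and have $\kappa\le K$. Put

$$
\Gamma(d,K)=d^2\log(1+K/d^2).
$$

**Theorem 4.1 (Worst-case integrated variance).** *For all $d\ge1$ and $K\ge8$, with suprema over $\mathcal P(d,K)$,*

$$
\begin{aligned}
\sup\mathcal V_{\rm time}&=\tfrac d2\log K+O(d),\\
\sup\mathcal V_{\rm sc}&=\tfrac d2\log\Gamma(d,K)+O(d),\\
\tfrac d2\log\log K-Cd\;\le\;\sup\mathcal V_{\rm mat}&\le\tfrac d2\log\log K+d\log d+Cd,\\
cd\;\le\;\sup\mathcal V_{\rm cl}&\le Cd .
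\end{aligned}
$$

*Proof.* See Appendices B.2 and B.3. ∎

The theorem separates two regimes for the scalar gate of [1].

1. **Moderate Fisher information ($K\le d^2$).** Here $\Gamma\asymp K$. In the worst case, dependence on the noisy state gains only $O(d)$ over a time schedule.
2. **Large Fisher information ($K\gg d^2$).** The growth slows from $\log K$ to $\log\log K$. For fixed $d$, matrix gates have the same leading term as scalar gates.

A cube with soft walls attains all the lower bounds. On this family $\mathcal V_{\rm mat}/\mathcal V_{\rm cl}\to\infty$ as the walls steepen, in every dimension.

### 4.2. Consequences for Information Inequalities

The quantity $\mathsf B_\theta=\int(\gamma+\xi)^{-1}\rho_\theta(d\xi)$ is the optimal Gill–Levit lower bound on $\mathrm{mmse}_\theta$ [12].

**Corollary 4.2.** *For every log-concave target,*

$$
\mathbb E\big[\theta^\top(\gamma I+M)^{-1}\theta\big]\le\mathsf B_\theta\le\mathrm{mmse}_\theta,\qquad 
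\sigma^2-\mathsf B_\theta\le2\,(\sigma^2-\mathrm{mmse}_\theta).
$$

*If the target is also isotropic, then $\mathsf N^{-1}\le\kappa_{\rm geo}\le4\,\mathsf N^{-2}$.*

*Proof.* The first chain is $R_\theta(z)\ge R_\theta(z_*)\ge0$, where $z$ is the signal of the optimal matrix gate. The next inequality is (3.7), rewritten using (3.1) and (3.6). In the isotropic case $D=-\frac d2\log\mathsf N$, so the last claim is $0\le\mathcal V_{\rm cl}\le d\log2+D$. ∎

In the Gaussian channel with a log-concave prior, the optimal weighted van Trees bound therefore dominates the bound of [9]. It also gives the reduction in risk due to the prior, $\sigma^2-\mathrm{mmse}_\theta$, within a factor of two. Finally, Stam's inequality acquires a dimension-free converse for isotropic log-concave laws once $\kappa$ is replaced by $\kappa_{\rm geo}$.

## 5. Discussion

The $\log\log K$ term has a simple source. A wall of width $1/K$ affects the posterior Fisher information of every query within distance about $\sigma\sqrt{\log K}$, because the Gaussian tail is multiplied by a large curvature. A noisy-state gate falls back to Tweedie throughout that layer. The gate in Remark 3.6 does so only within distance about $\sigma$, although its wall is infinitely steep.

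The results have three limitations. First, they concern variance under the exact posterior, averaged over the query. The signal $z_G$ can be used in the importance sampling estimator of [1], with $G$ and $\mathcal DG$ stored for each reference point and noise level. That estimator's variance also depends on the weights, and we prove nothing about weight collapse.

Second, we give no bound on the cost of computing $G_*$. For product targets it requires only one-dimensional boundary value problems. In general one can minimize the quadratic loss (3.5) over a parametric family using clean samples. By Lemma 3.2, an inexact gate adds variance but no bias.

Third, Theorem 3.4 needs log-concavity. Theorem 3.5 covers multimodal targets, at a price set by their negative curvature.

## 6. Conclusion and Future Work

For log-concave targets, the gate should look at the clean sample. This improves on the optimal matrix gate of the noisy state for every non-Gaussian target. It also removes the dependence of the worst-case integrated variance on the Fisher information.

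We do not know whether $R_{\rm cl}\le R_{\rm mat}$ holds without log-concavity, nor the best constant in $R_\theta(z_*)\le S_\theta$. Finite reference sets and learned gates remain to be analyzed and tested.

## Appendix A. Derivation of the Variance Formulas

### A.1. Proof of Proposition 3.1

The vector $\delta=a-b$ is the gradient in $x$ of the log posterior density. Integration by parts gives

$$
\mathbb E[\delta\mid Y]=0,\qquad\mathbb E[b\,\delta^\top\mid Y]=-\gamma I,\qquad\mathbb E[\delta\delta^\top\mid Y]=\gamma I+M. \tag{A.1}
$$

The second identity shows that $\gamma I+M$ is nonsingular. With $g=G^\top\theta$, the signal (3.2) has

$$
\operatorname{Var}(\theta\cdot z\mid Y)=\gamma^2\operatorname{Var}(\theta\cdot X\mid Y)-2\gamma\,\theta\cdot g+g^\top(\gamma I+M)g .
$$

Sum over a basis and minimize the quadratic in each class. For constant gates, use $\mathbb E\mu=\mathbb E\Delta U/d=\kappa$. This gives the stated gates and variances.

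The I-MMSE formula [16] states that, for $T>0$,

$$
\frac12\int_0^T\mathrm{mmse}\,d\gamma=h(X+T^{-1/2}Z)+\frac d2\log\frac{T}{2\pi e}. \tag{A.2}
$$

The entropy on the right is at least $h(X)$. It tends to $h(X)$ as $T\to\infty$, by lower semicontinuity of relative entropy with respect to a Gaussian. Subtracting $\frac d2\log(1+T/\kappa)$ and letting $T\to\infty$ gives $\mathcal V_{\rm time}$. ∎

### A.2. Proof of Proposition 3.3

Let $u=\theta\cdot\psi$ and $f=Lu=\gamma(\ell_\theta-u)$. Then $f\in\mathbb H^1$, the field $\nabla u$ is admissible, and

$$
\mathcal D\nabla u=-f,\qquad\gamma(\theta-\nabla u)=\nabla f .
$$

Substituting these in (3.4) gives the formula for $z_*$.

Put $v=\nabla u+w$ in (3.5). The cross term is $-2\mathbb E[\nabla f\cdot w+f\,\mathcal Dw]$, which vanishes by (3.3). Hence $w=0$ is optimal. Since $\mathbb Ef^2=\mathbb E[\nabla f\cdot\nabla u]$, the minimum is

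$$
\mathbb E(\theta\cdot z_*)^2=\gamma^{-1}\mathbb E\|\nabla f\|^2+\mathbb Ef^2=\mathbb E[\nabla f\cdot\nabla\ell_\theta]=\int\frac{\gamma\xi}{\gamma+\xi}\,\rho_\theta(d\xi). \tag{A.3}
$$

Subtracting $S_\theta$ and using (3.1) gives the first part of (3.6). By (A.2),

$$
\frac12\int_0^T\frac{R_{\rm cl}}{\gamma^2}\,d\gamma=h(X+T^{-1/2}Z)-\frac d2\log(2\pi e)+\frac d2\int\log\frac{T\xi}{T+\xi}\,\rho(d\xi).
$$

For $T\ge1$ the last integrand is at least $-1/\xi$, which is $\rho$-integrable because $X$ has a second moment. It increases to $\log\xi$ as $T\to\infty$, so monotone convergence finishes the proof. ∎

## Appendix B. Proofs

### B.1. Proof of (3.8)

Let $\theta$ be a unit eigenvector of $\Sigma$ with eigenvalue $\omega$. The best linear estimator shows that $\mathrm{mmse}_\theta\le\bar m:=\omega/(1+\gamma\omega)$. Set $\gamma_0=\alpha+1/\omega$.

For $\gamma\le\gamma_0$, comparison with Tweedie gives $R_\theta(z_*)/\gamma^2\le\bar m$. For $\gamma>\gamma_0$, (3.7) and (3.1) give

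$$
\frac{R_\theta(z_*)}{\gamma^2}\le\Big(\frac1\gamma-\bar m\Big)+\frac{\alpha}{\gamma^2}+(\bar m-\mathrm{mmse}_\theta).
$$

With $w=\alpha\omega$, integration yields

$$
\int_0^\infty\frac{R_\theta(z_*)}{\gamma^2}\,d\gamma\le\log\frac{(2+w)^2}{1+w}+\frac{w}{1+w}+\int_0^\infty(\bar m-\mathrm{mmse}_\theta)\,d\gamma .
$$

The first two terms sum to at most $\log(4(1+w))$. This is the inequality $2\log(1-x/2)+x\le0$ at $x=w/(1+w)$. By (A.2), the integrals on the right sum to $2D$ over an eigenbasis. Summing and halving gives (3.8). ∎

### B.2. Auxiliary results for the proof of Theorem 4.1

Let $P=\mathbb E\|s_0(X)\|=\int\|\nabla p_0\|$. A bound of the following order is known (see [21]); we include a proof.

**Lemma B.1 (First moment of the score).** *If $p_0$ is isotropic and log-concave, then $P\le8d$.*

*Proof.* Consider the compact convex set

$$
\mathcal Z=\{\mathbb E[\varphi(X)X]:\ |\varphi|\le1,\ \mathbb E\varphi(X)=0\}.
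$$

Each marginal $\theta\cdot X$ has density at most $1$ [22, Lemma 5.5]. If $m$ is its median, then $\mathbb E|\theta\cdot X-m|\ge\frac14$. The choice $\varphi=\operatorname{sign}(\theta\cdot x-m)$ shows that the support function of $\mathcal Z$ is at least $\frac14$ in every direction. So $\mathcal Z$ contains the ball of radius $\frac14$.

Let $x_*$ minimize $U$, and put $W=U-U(x_*)\ge0$. By convexity and integration by parts, $\mathbb EW\le\mathbb E[\nabla U(X)\cdot(X-x_*)]=d$. Any $w$ with $\|w\|\le\frac14$ equals $\mathbb E[(1+\varphi)X]$ for some $\varphi$ as above. Jensen's inequality then gives $W(w)\le2\,\mathbb EW$.

Choose $w$ of length $\frac14$ along $\nabla U(x)$. Convexity gives

$$
\tfrac14\|\nabla U(x)\|\le x\cdot\nabla U(x)+2\,\mathbb EW-W(x).
$$

Taking expectations, $P/4\le d+\mathbb EW\le2d$. ∎

**Lemma B.2 (A switching gate).** *If $p_0$ is log-concave, then for all $r\ge1$ and $\gamma>0$,*

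$$
R_{\rm sc}(\gamma)\le8drP\sqrt\gamma+d\kappa\,e^{-r^2/8}.
$$

*Proof.* Put $\tau=r\sigma$ and

$$
F=\{y:\ U(y+w)\le U(y)+1\text{ whenever }\|w\|\le\tau\}.
$$

Use the signal $a$ when $Y\in F$ and $b$ otherwise. It suffices to bound its second moment.

*The set $F$ is likely.* Let $\underline p(x)=\min_{\|w\|\le\tau}p_0(x+w)$. Outside $F$ we have $\underline p\le p_0/e$, so $\mathbb P(X\notin F)\le2\int(p_0-\underline p)$. The set $\{\underline p\ge u\}$ is the inner parallel body of the convex set $\{p_0\ge u\}$ at distance $\tau$. Perimeter is monotone under inclusion of convex sets, so their volumes differ by at most $\tau\operatorname{Per}\{p_0\ge u\}$. Integrating in $u$ with the coarea formula gives $\mathbb P(X\notin F)\le2\tau P$.

*The Tweedie part.* For a fixed vector $\zeta$, $\|p_0(\cdot-\sigma\zeta)-p_0\|_{L^1}\le\sigma\mathbb E|\zeta\cdot a|$. Hence

$$
\mathbb P(X+\sigma\zeta\notin F)\le2\tau P+\sigma\mathbb E|\zeta\cdot a| .
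$$

Multiply by $\gamma\|\zeta\|^2$ and average over $\zeta\sim\mathcal N(0,I)$. Since $\mathbb E[\|Z\|^2|Z_1|]\le d+1$,

$$
\mathbb E\big[\|b\|^2\mathbf 1_{Y\notin F}\big]\le(2rd+d+1)P\sqrt\gamma\le4drP\sqrt\gamma .
$$

*The TSI part.* Suppose $Y\in F$. Convexity gives $\|\nabla U(Y)\|\le1/\tau$, and therefore $U(X)\ge U(Y)-\|Z\|$. When $a\ne0$, let $n=-a/\|a\|$. Convexity at $X$ gives

$$
U(Y)+1\ge U(Y+\tau n)\ge U(X)+\sigma\|a\|\,(r+n\cdot Z).
$$

So either $n\cdot Z<-r/2$ or $\|a\|\le2\sqrt\gamma\,(1+\|Z\|)$. Given $X$, the first event has probability at most $e^{-r^2/8}$. Consequently,

$$
\mathbb E\big[\|a\|^2\mathbf 1_{Y\in F}\big]\le2\sqrt\gamma\,(1+\sqrt d)P+d\kappa\,e^{-r^2/8}.
$$

Adding the two parts proves the lemma. ∎

For $0<\varepsilon\le1$, define the *soft cube* $Q_{d,\varepsilon}$ as the law with i.i.d. coordinates of density proportional to

$$
\exp\!\big(-(|x|-1)_+^2/(2\varepsilon^2)\big).
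$$

It is log-concave and has a Lipschitz score. The normalizing constant $2+\sqrt{2\pi}\,\varepsilon$ lies in $[2,5]$, each coordinate has variance at most $4$, and $h(X)\ge0$. The Hessian is diagonal, with $H_{ii}=\varepsilon^{-2}\mathbf 1_{|x_i|>1}$. It follows that $1/(2\varepsilon)\le\kappa\le2/\varepsilon$.

**Lemma B.3 (The soft cube).** *For $Q_{d,\varepsilon}$ we have $\mathcal V_{\rm sc}\ge\frac d2\log\Gamma(d,1/\varepsilon)-Cd$.*

*Proof.* Put $w=1/(\varepsilon d^2)$, $\Gamma=d^2\log(1+w)$ and $r^2=1+\frac12\log(1+w)$. Using $\log(1+w)\le w/\sqrt{1+w}$, we have

$$
\Gamma\le1/\varepsilon,\qquad\Gamma\le2d^2r^2,\qquad\varepsilon\,\Gamma e^{r^2}\le e. \tag{B.1}
$$

We may assume $\Gamma>1$. Fix $\gamma\in[1,\Gamma]$, so that $\varepsilon\le\sigma\le1$.

*Coordinates near a wall have large posterior curvature.* The probability $\mathbb P(X_i>1\mid Y_i=y)$ is nondecreasing in $y$, because the Gaussian location family has monotone likelihood ratio. Evaluate it at $y=1-r\sigma$ by Bayes' rule, using the unnormalized density. The denominator is at most $1$. The interval $[1,1+\varepsilon]$ contributes at least $c(\varepsilon/\sigma)e^{-(r+1)^2/2}$ to the numerator. By symmetry, and since $(r+1)^2/2\le r^2+1$,

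$$
M_{ii}(Y)\ge c\,\varepsilon^{-1}\sqrt\gamma\,e^{-r^2}\qquad\text{whenever }|Y_i|\ge1-r\sigma .
$$

*Counting these coordinates.* Their number $J$ is binomial with parameters $d$ and $q=\mathbb P(|Y_1|\ge1-r\sigma)$. If $r\sigma\ge1$, then $q=1$. Otherwise,

$$
q\ge\mathbb P(1-r\sigma\le|X_1|\le1,\ X_1Z_1\ge0)\ge r\sigma/5 .
$$

In both cases $\mathbb P(J=0)\le e^{-dr/(5\sqrt\gamma)}$ and $q\sqrt\gamma\ge\frac15$. Also,

$$
\mathbb E[J^{-1}\mathbf 1_{J\ge1}]\le2\,\mathbb E[(J+1)^{-1}]\le\frac{2}{dq}.
$$

Since $\mu\ge c\,(J/d)\,\varepsilon^{-1}\sqrt\gamma\,e^{-r^2}$, we obtain

$$
\mathbb E\frac1{\gamma+\mu}\le\frac1\gamma\,e^{-dr/(5\sqrt\gamma)}+C\varepsilon e^{r^2}.
$$

*Integration.* By (B.1), the integral of the right side over $[1,\Gamma]$ is at most $\int_0^2x^{-1}e^{-1/(5\sqrt x)}dx+Ce$, a universal constant. By (A.2), $h(X)\ge0$ and $\mathrm{mmse}\le4d$,

$$
\frac12\int_1^\Gamma\mathrm{mmse}\,d\gamma\ge\frac d2\log\Gamma-Cd .
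$$

Insert both bounds in the formula for $R_{\rm sc}$ in Proposition 3.1, and use $R_{\rm sc}\ge0$ outside $[1,\Gamma]$. ∎

### B.3. Proof of Theorem 4.1

*Upper bounds.* Let $p_0\in\mathcal P(d,K)$ and $\Gamma=\Gamma(d,K)$. Isotropy gives $\mathsf N\le1$, so $\mathcal V_{\rm sc}\le\mathcal V_{\rm time}\le\frac d2\log K$. If $K\le d^2$, then $\Gamma\ge K\log2$, and the bound on $\mathcal V_{\rm sc}$ follows.

If $K>d^2$, take $r^2=8\log(1+K/d^2)$, so that $\Gamma=d^2r^2/8\ge d^2\log2$. Lemmas B.1 and B.2 give $R_{\rm sc}\le64d^2r\sqrt\gamma+d^3$. Tweedie's signal gives $R_{\rm sc}/\gamma^2\le d/(1+\gamma)$. Using the first bound above $\Gamma$ and the second below it,

$$
\mathcal V_{\rm sc}\le\frac d2\log(1+\Gamma)+\frac{64d^2r}{\sqrt\Gamma}+\frac{d^3}{2\Gamma}\le\frac d2\log\Gamma+Cd .
$$

The matrix bound follows from $\mathcal V_{\rm mat}\le\mathcal V_{\rm sc}$ and $\Gamma\le d^2\log(1+K)$. The bound on $\mathcal V_{\rm cl}$ is Theorem 3.5.

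*Lower bounds.* Replacing $X$ by $\beta X$ replaces $R_\bullet(\gamma)$ by $\beta^{-2}R_\bullet(\beta^2\gamma)$, so each $\mathcal V_\bullet$ is invariant under dilation. Take $\varepsilon=8/K$. The isotropic dilate of $Q_{d,\varepsilon}$ has $\kappa\le8/\varepsilon=K$, so it belongs to $\mathcal P(d,K)$.

For this target $\mathsf N\kappa\ge cK$, which gives the bound on $\mathcal V_{\rm time}$. Concavity gives $\Gamma(d,K/8)\ge\Gamma(d,K)/8$, so Lemma B.3 gives the bound on $\mathcal V_{\rm sc}$.

For a product law, $M$ is diagonal and $M_{ii}$ depends only on $Y_i$. Proposition 3.1 and Lemma B.3 in dimension one therefore give

$$
\mathcal V_{\rm mat}(Q_{d,\varepsilon})=d\,\mathcal V_{\rm sc}(Q_{1,\varepsilon})\ge\tfrac d2\log\log K-Cd .
$$

Finally, the isotropic dilate of $Q_{d,1}$ also belongs to $\mathcal P(d,K)$. For a product law the resolvent equation is solved coordinate by coordinate, so $\mathcal V_{\rm cl}(Q_{d,1})=d\,\mathcal V_{\rm cl}(Q_{1,1})$. If $R_{\rm cl}(\gamma)$ vanished for some $\gamma$, then $s(y)=z_*(x,y)$ for a.e. $(x,y)$, and $s$ would be affine. Then $Y$, and hence $X$, would be Gaussian. Since $Q_{1,1}$ is not Gaussian, $\mathcal V_{\rm cl}(Q_{1,1})>0$. ∎
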